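# Protecting a Plane in 3-D When Information Travels at Finite Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The game of protecting a plane against an evader is considered, with equal speeds and point capture. The pursuers know the initial state and use deterministic strategies, but all later information travels at $c>1$ times the players' speed. It is shown that three pursuers can protect the plane from some initial state if and only if $c>\sqrt5$, and that two never can. The least team size grows like $2\pi/(\sqrt{27}(c-1))$ as $c\downarrow1$. For any team in general position, a spherical covering problem determines the signal speed below which the plane is lost from every altitude. When the evader starts strictly above the interior of a triangle of three pursuers, the delay costs nothing once $c$ exceeds an explicit finite bound: a strategy with one switch attains the Value of the game without delay. The least such $c$ is not determined in general, but its limit is obtained as the evader approaches a horizontal triangle.

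## I. Introduction

Reach-avoid games go back to Isaacs [1] and are usually solved under the assumption that each player sees the present state. A pursuer that listens to its opponent, for instance under water, learns only where the opponent was when the sound left it. This delay is proportional to distance and vanishes at capture. It matters especially when speeds are equal, because a pursuer that falls behind an evader on a straight course cannot make up the lost ground.

Garcia, Weintraub, Casbeer, and Pachter [2] studied three pursuers that protect a plane in 3-D against an equally fast evader. Their Value is the altitude of the point equidistant from the four players, and their Barrier surface is a piece of a sphere. The Game of Kind had been treated in [3] for pursuers that know the evader's current control. Reference [2] objects to that assumption and argues that three pursuers are needed without it. This paper asks how fast information must travel for three to be enough, and how much of the Value survives.

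Delayed information has a long history in pursuit games. The reduction to a game in which the pursuer's clock runs ahead of the evader's is classical [4], and it has been extended to variable delays [5]. Pure pursuit of a retarded position is studied in [6]. The closest recent results are [7] and [8]. Zhao, Yan, He, and Duan [7] treat planar reach-avoid games with constant delays, faster pursuers, and capture radii exceeding the evader's travel during the delay. Ivanov and Koshkin [8] allow equal speeds and prove that sufficiently frequent sampling preserves the Value exactly. Their admissible sampling interval is proportional to the capture radius. Both works use convexity of the evader's dominance region. Here the capture radius is zero, and the delayed dominance region is not convex.

We show that three pursuers have three regimes. For a slow signal, and at every state if $c\le\sqrt5$, no initial altitude is sufficient. For an intermediate signal they may guarantee a finite altitude below the Value of [2]. For a sufficiently fast signal they lose nothing, provided the evader starts strictly above the interior of their triangle. Our strategies adapt parallel pursuit [9] and Pshenichnyi's argument for groups [10] to retarded observations. Switching from a run toward a fixed point to another guidance law also appears in [11], for capture without delay.

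Section II sets up the game and proves two lemmas. Section III treats the Game of Degree, and Section IV the Game of Kind. Examples and conclusions follow in Sections V and VI.

## II. The Differential Game with Finite Signal Speed

An evader $E$ and pursuers $P_1,\dots,P_N$ move in $\mathbb R^3$ along $1$-Lipschitz paths defined for all $t\ge0$. The goal plane is $z=0$. The initial state $\mathbf x=(E^0,P_1^0,\dots,P_N^0)$ is known to all, and $q_i:=P_i^0-E^0\ne0$. A bar denotes projection onto the goal plane, $e_z$ is the upward unit vector, $\theta$ always denotes a horizontal unit vector, and $s_+=\max(s,0)$.

Let $c>1$ and $\varepsilon=1/c$. The signal leaving the evader at time $\tau$ reaches $P_i$ at the time $t=t_i(\tau)$ for which
$$t-\tau-\varepsilon|P_i(t)-E(\tau)|=0. \tag{1}$$
The left side increases in $t$ and decreases in $\tau$, at rates of at least $1-\varepsilon$. Hence $t_i(\tau)$ is well defined and increasing.

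**Definition 1.** A strategy assigns pursuer paths to each evader path. It is *admissible* if, whenever two evader paths agree on $[0,\tau]$, the two responses of each $P_i$ agree on $[0,t_i(\tau)]$.

Thus the pursuers may plan together and exchange messages, but no message outruns the signal. Before capture, $t_i(\tau)>\tau$, so they know neither the evader's current control nor its current position.

Let $t_f\le\infty$ be the first time at which $P_i(t)=E(t)$ for some $i$. The payoff and the pursuers' guaranteed Value are
$$J=\inf_{0\le t<t_f}z_E(t),\qquad V_c(\mathbf x)=\sup_{\text{admissible strategies}}\ \inf_{E(\cdot)}J .$$
Play is not stopped at the goal plane, so that all altitudes are treated at once. The pursuers can protect the plane if $V_c>0$. If $V_c<0$, every admissible strategy is defeated by some evader path. Raising all players by $h$ adds $h$ to $V_c$, so $V_c=-\infty$ means that the formation fails at every altitude. A strategy admissible for $c$ is admissible for any faster signal, so $V_c$ is nondecreasing in $c$.

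For $r,v\in\mathbb R^3$ define
$$\ell(r,v)=v\cdot r-\varepsilon|r||v|,\qquad k(r)=\tfrac12(1-\varepsilon^2)|r|^2 .$$
The function $\ell(r,\cdot)$ is positively homogeneous and superadditive, and
$$2\big(\ell(r,v)-k(r)\big)=(|v|-\varepsilon|r|)^2-|v-r|^2. \tag{2}$$

**Lemma 1.** *Fix an admissible strategy. The offsets $r_i=P_i(t_i(0))-E^0$ do not depend on the evader's path, and*
$$|r_i-q_i|\le\varepsilon|r_i|. \tag{3}$$
*If the evader runs straight toward $E^0+v$ at full speed and is captured by $P_i$ no later than its arrival, then*
$$\varepsilon|r_i|+|v-r_i|\le|v|,\qquad\text{and hence}\quad \ell(r_i,v)\ge k(r_i)>0. \tag{4}$$

*Proof.* All evader paths agree at $\tau=0$, which gives the independence. Since $t_i(0)=\varepsilon|r_i|$, the speed bound gives (3). In particular, $r_i\ne0$.

Suppose capture occurs at time $s\le|v|$. Then $s>\varepsilon|P_i(s)-E^0|$, so $s>t_i(0)$. Therefore $\big|sv/|v|-r_i\big|\le s-\varepsilon|r_i|$. Adding the remaining distance $|v|-s$ and using (2) proves (4). $\square$

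The next lemma gives a guarantee against arbitrary maneuvers.

**Lemma 2.** *Suppose $P_i(t_i(\tau_0))=E(\tau_0)+r_i$ with $r_i\ne0$. Suppose that for some $h>0$ and weights $\omega_i>0$,*
$$\sum_i\omega_i\,\ell(r_i,v)_+\ \ge\ \sum_i\omega_i\,k(r_i)\qquad\text{whenever }v_z=-h. \tag{5}$$
*Then the pursuers can continue admissibly so that $z_E(\tau)>z_E(\tau_0)-h$ for $\tau_0\le\tau<t_f$.*

*Proof.* Put $n_i=r_i/|r_i|$ and $u=\dot E$, and define
$$\lambda_i=\frac{2(u\cdot n_i-\varepsilon|u|)_+}{1-\varepsilon^2},\qquad g_i(\tau)=\Big(|r_i|-\int_{\tau_0}^{\tau}\lambda_i\Big)_+ .$$
The pursuers follow
$$P_i\big(\tau+\varepsilon g_i(\tau)\big)=E(\tau)+g_i(\tau)n_i. \tag{6}$$
Since $\lambda_i\le2/(1+\varepsilon)$, the time argument increases at a rate of at least $(1-\varepsilon)/(1+\varepsilon)$. Squaring shows that
$$|u-\lambda_in_i|=|u|-\varepsilon\lambda_i\le1-\varepsilon\lambda_i ,$$
so (6) defines a $1$-Lipschitz path. By (1), $t_i(\tau)=\tau+\varepsilon g_i(\tau)$. The path up to this time depends only on $E$ on $[0,\tau]$, so the rule is admissible. If $g_i(\tau)=0$, then $P_i(\tau)=E(\tau)$.

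Before capture, the function $\Phi=\sum_i\omega_ik(r_i)g_i/|r_i|$ is therefore positive, and almost everywhere
$$\dot\Phi=-\sum_i\omega_i\,\ell(r_i,u)_+\le \Phi(\tau_0)\,u_z/h .$$
The inequality is trivial for $u_z\ge0$ and follows from (5) by homogeneity for $u_z<0$. Integration gives
$$0<\Phi(\tau)\le\Phi(\tau_0)\Big(1+\frac{z_E(\tau)-z_E(\tau_0)}{h}\Big).\qquad\square$$

## III. Optimal Strategies

In this section $N=3$. A state is called *regular* if $\bar E^0$ is interior to the triangle $\mathcal H=\operatorname{conv}\{\bar P_i^0\}$ and $E^0$ lies strictly above the plane of the pursuers. Let $w_i>0$ be the barycentric coordinates of $\bar E^0$. Then $\sum_iw_iq_i=-\kappa e_z$ with $\kappa>0$. Put
$$d=\max_i|q_i|,\qquad \rho=\operatorname{dist}(\bar E^0,\partial\mathcal H).$$
The three arcs $\{\theta:\theta\cdot q_i\ge\rho\}$ cover the unit circle. One of them spans at least $120^\circ$, so $\rho\le d/2$.

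Let $I$ and $R$ be the center and radius of the sphere through the four players. The Value obtained in [2] is the altitude $V$ of $I$. The headings toward $I$ are
$$b=(I-E^0)/R,\qquad a_i=(I-P_i^0)/R=b-q_i/R .$$
Since these are unit vectors,
$$2R\,b\cdot q_i=|q_i|^2,\qquad -2R\kappa\, b_z=\sum_iw_i|q_i|^2. \tag{7}$$
In particular, $b_z<0$ and $z_E(0)>V$.

A pursuer running toward $I$ receives its first signal at the time $\delta_i>0$ that solves $c\delta_i=|q_i+\delta_ia_i|$. Its lead in direction $\theta$ is then
$$L_i(\theta)=\ell(q_i+\delta_ia_i,\theta)=\theta\cdot q_i-\delta_i(1-\theta\cdot a_i).$$
Define $m=\min_\theta\sum_iw_iL_i(\theta)_+$.

**Theorem 1.** *At every regular state, $V_c\le V$. Moreover:*

*(a) If some $\theta$ satisfies $L_i(\theta)<0$ for $i=1,2,3$, then $V_c<V$.*

*(b) If*
$$c\ge70\,(d/\rho)^3\qquad\text{or}\qquad cRm^4\ge1500\,d^5, \tag{8}$$
*then $V_c=V$. A saddle point consists of the evader's straight run through $I$ and a strategy in which each pursuer runs toward $I$ and switches at most once, to the rule (6).*

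*Proof.* Every point of the segment $[E^0,I)$ is strictly closer to $E^0$ than to any $P_i^0$. The straight run therefore gives $J\le V$ against every strategy.

*Part (a).* Suppose $V_c=V$, and take strategies whose guarantees tend to $V$. By (3), their offsets converge along a subsequence to vectors $r_i$ that satisfy (3). By Lemma 1, the closed sets
$$K_i=\{y:\ \varepsilon|r_i|+|y-E^0-r_i|\le|y-E^0|\}$$
cover $\{z<V\}$, and hence $\{z\le V\}$. For $y\in K_i$,
$$|y-P_i^0|\le|r_i-q_i|+|y-E^0-r_i|\le|y-E^0|. \tag{9}$$
For $y=I+s\theta$ with $s>0$, this implies $\theta\cdot q_i\ge0$.

Take $\theta$ to be the inner normal of the side of $\mathcal H$ opposite $\bar P_i^0$. Then $\theta\cdot q_j<0$ for both $j\ne i$, so $I+s\theta\in K_i$ for all $s>0$. Hence $I\in K_i$, and (9) holds with equality at $y=I$. It follows that $|r_i-q_i|=\varepsilon|r_i|$ and that $E^0+r_i$ lies on $[P_i^0,I]$. Thus $r_i=q_i+\delta_ia_i$.

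Now let $\theta$ be arbitrary. Some $K_i$ contains $I+s\theta$ for arbitrarily large $s$, and $\ell(r_i,Rb+s\theta)>0$ for those $s$. Dividing by $s$ and letting $s\to\infty$ gives $L_i(\theta)\ge0$. This proves (a).

*Part (b): the strategy.* An evader that leaves its straight course loses ground in the race to $I$. The pursuers wait until this loss is large enough to pay for the switch to (6).

Fix $\eta\in(0,\rho)$, to be chosen below. Let $\tau_0\in(0,R]$ be the first time at which
$$|E(\tau)-E^0-\tau b|=\eta(1-\tau/R).$$
Pursuer $i$ moves with velocity $a_i$ until $t_i(\tau_0)$ and then follows (6). This is admissible because $\tau_0$ is determined by the evader's path up to $\tau_0$.

For $\tau\le\tau_0$ with $\tau<R$, put $s=1-\tau/R$ and $e=(E(\tau)-E^0-\tau b)/s$. Then $|e|\le\eta$, and the speed bound gives $e\cdot b\le0$. Also,
$$E(\tau)=I+s(E^0+e-I),\qquad P_i(\tau)=I+s(P_i^0-I). \tag{10}$$
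The point $E^0+e$ is at distance $|Rb-e|\ge R$ from $I$. Its projection is interior to $\mathcal H$, hence at distance less than $R$ from $\bar I$. It therefore cannot lie in the plane $z=V$, and $z_E(\tau)>V$ by continuity. If $\tau_0=R$, the evader is captured at $I$.

Suppose $\tau_0<R$, so that $|e|=\eta$ at the switch. It remains to verify (5) with $h=z_E(\tau_0)-V$. That condition is invariant under scaling, so by (10) we may take $s=1$. Put
$$q_i'=q_i-e,\qquad c\delta_i'=|q_i'+\delta_i'a_i|,\qquad r_i=q_i'+\delta_i'a_i ,$$
and write $\ell_i=\ell(r_i,\cdot)$ and $k_i=k(r_i)$. Then
$$\delta_i'\le\frac{d+\eta}{c-1},\qquad|\delta_i'-\delta_i|\le\frac{\eta}{c-1},\qquad k_i\le\frac{c+1}{c-1}\,\frac{(d+\eta)^2}{2}. \tag{11}$$
Let $w_i'>0$ be the barycentric coordinates of $\bar E^0+\bar e$, so that $\sum_iw_i'\bar q_i'=0$.

The vectors in (5) are $v=Rb-e+\xi$ with $\xi$ horizontal. Since $v-q_i'=Ra_i+\xi$, identity (2) gives
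$$\ell_i(v)-k_i=A+\xi\cdot q_i'-\delta_i'\big(|v|-R-a_i\cdot\xi\big), \tag{12}$$
where $A=\frac12(|Rb-e|^2-R^2)\ge\eta^2/2$. We use (12) for small $\xi$. In both cases below, (12) is nonnegative at $\xi=0$ for each $i$. Superadditivity then gives, for $\xi=|\xi|\theta$,
$$\ell_i(v)\ge\ell_i(\xi)=|\xi|\big(\theta\cdot q_i'-\delta_i'(1-\theta\cdot a_i)\big), \tag{13}$$
which we use for large $\xi$.

*The first condition in (8).* Take $\eta=\rho/2$ and $\omega_i=w_i'$. Since $c\ge560$ and $d+\eta\le5d/4$, (11) gives
$$\delta_i'\le\frac{\rho^3}{55d^2}\le\frac{\rho}{220},\qquad k_i\le0.79\,d^2 .$$
The bracket in (12) is at most $\eta+2|\xi|$. For $|\xi|\le3.3\,d^2/\rho$ it follows that
$$\ell_i(v)-k_i\ge\xi\cdot q_i'+\rho^2\Big(\frac18-\frac1{440}-\frac{6.6}{55}\Big)\ge\xi\cdot q_i' .$$
Summing with weights $w_i'$ proves (5) in this range.

For larger $\xi$, note that both points $\bar E^0+\bar e\pm\frac\rho2\theta$ lie in $\mathcal H$. Their barycentric coordinates are $w_i'\pm\beta_i$ with $|\beta_i|\le w_i'$. Hence
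$$\frac\rho2=\sum_i\beta_i\,\theta\cdot q_i'\le\sum_iw_i'|\theta\cdot q_i'|=2\sum_iw_i'(\theta\cdot q_i')_+ .$$
By (13), for $|\xi|\ge3.3\,d^2/\rho$,
$$\sum_iw_i'\ell_i(v)_+\ge|\xi|\Big(\frac\rho4-\frac\rho{110}\Big)\ge0.795\,d^2\ge\sum_iw_i'k_i .$$

*The second condition in (8).* Here $m>0$. The three arcs $\{L_i>0\}$ cover the circle, and each has half-width at most $\arccos\varepsilon$, so $c>2$. Evaluating $L_i(\theta)\le\theta\cdot q_i$ at the outer normal of the nearest side of $\mathcal H$ gives $m\le\rho$.

Take $\eta=m/6$. Since $\bar E^0+6\bar e\in\mathcal H$, we have $w_i'\ge\frac56w_i$. Since $d+\eta\le13d/12$, (11) gives $k_i\le1.761\,d^2$ and
$$\frac{\delta_i'}{R}\le\frac{13d}{6cR}\le\zeta:=\frac{13}{9000}\frac{m^4}{d^4}<10^{-4}.$$
Take $\omega_i=w_i'/(1-\delta_i'/R)$. Substituting $|v|\le(|v|^2+R^2)/(2R)$ in (12) yields
$$\ell_i(v)-k_i\ge\Big(1-\frac{\delta_i'}R\Big)(A+\xi\cdot q_i')-\frac{\delta_i'|\xi|^2}{2R}.$$
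For $|\xi|\le4.3\,d^2/m$ we obtain
$$2\sum_i\omega_i\big(\ell_i(v)-k_i\big)\ge\frac{m^2}{36}-\frac{\zeta|\xi|^2}{1-\zeta}\ge m^2\Big(\frac1{36}-0.027\Big)>0 .$$
By (11), the bracket in (13) is at least $L_i(\theta)-3\eta$. For $|\xi|\ge4.3\,d^2/m$ this gives
$$\sum_i\omega_i\ell_i(v)_+\ge\tfrac56(m-3\eta)|\xi|\ge1.79\,d^2\ge\sum_i\omega_ik_i .$$

In both cases (5) holds, and Lemma 2 gives $J\ge V$. $\square$

The constants in (8) are conservative. Nevertheless, the two parts of the theorem meet in a limit. Define
$$c_2(\mathbf x)=\inf\{c>1:V_c(\mathbf x)=V(\mathbf x)\}.$$

**Corollary 1.** *Fix the pursuers at the vertices of a horizontal triangle, and place the evader at height $\kappa$ above a fixed interior point. Let $\varphi$ be the largest angle subtended by a side at that point. Then*
$$\lim_{\kappa\downarrow0}c_2=\sqrt{1+\sec^2(\varphi/2)} .$$
*In particular, for every $c>\sqrt5$ there is a nonempty open set of states on which $V_c=V>0$.*

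*Proof.* Fix $c$. By (7), $R\to\infty$ and $b\to-e_z$, so $a_i\to-e_z$. Uniformly in $\theta$,
$$L_i(\theta)\to\theta\cdot\bar q_i-|\bar q_i|/\sqrt{c^2-1}.$$
Moreover, $\min_\theta\max_i\theta\cdot\bar q_i/|\bar q_i|=\cos(\varphi/2)$. If $c$ is below the stated limit, Theorem 1(a) applies for small $\kappa$. If $c$ is above it, $m$ has a positive limit, so the second condition in (8) holds strictly for small $\kappa$. Monotonicity in $c$ proves the formula.

For the last claim, take $\varphi=120^\circ$ and raise all players until $V>0$. The strict inequalities persist at nearby states. $\square$

## IV. The Barrier Surface and the Critical Signal Speed

Let $y_0$ be the point of the goal plane equidistant from three pursuers. The Barrier function of [2] is $B=|y_0-E^0|^2-|y_0-P_1^0|^2$. At a regular state, the affine function
$$y\mapsto\sum_iw_i\big(|y-E^0|^2-|y-P_i^0|^2\big)$$
vanishes at $I$ and has gradient $-2\kappa e_z$, so $B=2\kappa V$. Wherever (8) holds, the Barrier surface is therefore the same sphere as without delay.

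The requirement that the evader lie over the pursuers' convex hull does change. Let $N$ be arbitrary. On the unit sphere of headings, define
$$C(n)=\{u:u\cdot n>\varepsilon\}\quad(|n|=1),\qquad H_i=\{u:u\cdot q_i>0\}.$$
We call $C(n)$ a *$c$-cap*. It lies in $H_i$ exactly when $\angle(n,q_i)\le\arcsin\varepsilon$. Without delay, $P_i$ can intercept any straight run with heading in $H_i$. With delay, it has to commit to one cap inside $H_i$.

**Theorem 2.** *(a) If $V_c>-\infty$, there are $c$-caps $C(n_i)\subset H_i$ that cover the open lower hemisphere.*

*(b) If there are $c$-caps $C(n_i)\subset H_i$ that cover the closed lower hemisphere, then $V_c>-\infty$.*

*(c) Suppose that $\bar E^0,\bar P_i^0,\bar P_j^0$ are not collinear for any $i\ne j$. Let $c_1(\mathbf x)\le\infty$ be the infimum of the speeds for which the covering in (b) exists. Then $V_c=-\infty$ for $c<c_1$, and $V_c$ is finite for $c>c_1$.*

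*Proof.* (a) Take a strategy with a finite guarantee, and put $n_i=r_i/|r_i|$ with $r_i$ as in Lemma 1. Every descending straight run is captured, so its heading lies in some $C(n_i)$ by (4). For $u\in C(n_i)$, (3) gives $u\cdot q_i\ge u\cdot r_i-\varepsilon|r_i|>0$.

(b) The function $s\mapsto|n_i-q_i/s|$ on $s>0$ is unbounded and has minimum $\sin\angle(n_i,q_i)\le\varepsilon$. Hence some $r_i=sn_i$ satisfies $|r_i-q_i|=\varepsilon|r_i|$. Pursuer $i$ runs straight to $E^0+r_i$ and arrives exactly at $t_i(0)$.

By compactness, $\sum_i\ell(r_i,u)_+\ge\gamma>0$ on the closed lower hemisphere. Thus (5) holds with $\omega_i=1$ and $h=\sum_ik(r_i)/\gamma$, and Lemma 2 applies with $\tau_0=0$.

(c) Finiteness for $c>c_1$ follows from (b) and monotonicity. Now suppose $V_c>-\infty$ and let $c'>c$. It suffices to construct the covering in (b) for $c'$.

Start with the caps from (a). Move each center toward $q_i/|q_i|$ by the least angle that puts the corresponding $c'$-cap inside $H_i$. This angle is at most the increase in radius, with equality only if the old cap touches $\partial H_i$. The new cap therefore contains every point of the closed old cap that lies in $H_i$. In particular, the new caps cover the open lower hemisphere.

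Suppose they miss a horizontal $\theta$. Every closed old cap containing $\theta$ then has $\theta\cdot q_i=0$ and has $\theta$ on its boundary. By noncollinearity, there is at most one such cap. The closed old caps cover the equator, so this cap contains an equatorial arc with $\theta$ in its interior. That is impossible at a boundary point of a cap smaller than a hemisphere. $\square$

Let $N(c)$ be the least number of pursuers that can protect the plane from some initial state. By vertical translation, it is the least $N$ for which $V_c$ is finite somewhere.

**Theorem 3.** *For every finite $c>1$ we have $N(c)\ge3$, with equality if and only if $c>\sqrt5$. For three pursuers and $c>\sqrt5$, every initial state satisfies*
$$z_E(0)-V_c\ \ge\ \frac{2(c-1)}{c^2\big(\sqrt{c^2-4}-1\big)}\,\min_i|q_i|. \tag{14}$$
*Finally, $(c-1)N(c)\to2\pi/\sqrt{27}$ as $c\downarrow1$.*

*Proof.* Take a strategy with a finite guarantee, and let $n_i=r_i/|r_i|$ as in the proof of Theorem 2(a). By continuity, $\max_i\theta\cdot n_i\ge\varepsilon$ for every $\theta$. Hence the projection of $T=\operatorname{conv}\{n_i\}$ contains a disk of radius $\varepsilon$, and $N\ge3$.

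Let $N=3$. Then $T$ is a nonvertical triangle. Let $u$ be its downward unit normal and $p=u\cdot n_i$, which is the same for all $i$. The heading $u$ is covered, so $p>\varepsilon$. The circumradius of $T$ is $\sqrt{1-p^2}$. Its inradius is at least $\varepsilon$, because the preimage of the disk is an ellipse with semiminor axis $\varepsilon$. By Euler's inequality, the circumradius is at least twice the inradius, so
$$\varepsilon^2<p^2\le1-4\varepsilon^2. \tag{15}$$
Therefore $c>\sqrt5$.

Conversely, let $\theta_1,\theta_2,\theta_3$ be $120^\circ$ apart and put $n_i=(2\theta_i-e_z)/\sqrt5$. Every unit vector $u$ with $u_z\le0$ satisfies
$$\max_iu\cdot n_i\ge\frac{|\bar u|+|u_z|}{\sqrt5}\ge\frac1{\sqrt5}. \tag{16}$$
For $c>\sqrt5$, Theorem 2(b) applies with $q_i=n_i$.

To prove (14), return to an arbitrary strategy with a finite guarantee and to its triangle $T$. The area of $T$ is at most $3\sqrt3/4$, and that of its projection is at least $3\sqrt3\,\varepsilon^2$. Thus its normal satisfies $|u_z|\ge4\varepsilon^2$. By (3) and (4), an evader that runs along $u$ and is captured by $P_i$ travels at least
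$$\frac{(1-\varepsilon^2)|r_i|}{2(p-\varepsilon)}\ge\frac{(1-\varepsilon)|q_i|}{2(p-\varepsilon)} .$$
Multiplying by $4\varepsilon^2$ and using (15) gives (14).

By Theorem 2, $N(c)$ lies between the least numbers of closed and of open caps of radius $\alpha=\arccos\varepsilon$ that cover a closed hemisphere. By the spherical form of Kershner's theorem [12], [13], the least number covering the whole sphere is $(1+o(1))\,8\pi/(\sqrt{27}\,\alpha^2)$ as $\alpha\to0$. A hemisphere needs asymptotically half as many. Indeed, a cover of it and the mirror image of that cover together cover the sphere, while a random hemisphere meets on average a fraction $\frac12+O(\alpha)$ of the caps in a cover of the sphere. Since $\alpha^2\sim2(c-1)$, the limit follows. $\square$

*Remark.* Theorem 3 needs no general-position assumption. Any finite signal speed defeats one or two pursuers, even if one of them starts directly beneath the evader.

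### A. The Intermediate Regime and Future Work

We have not determined $V_c$ for $c_1<c<c_2$, or the exact value of $c_2$ at a general regular state. Outside Theorem 1(b), no saddle point is claimed, since the evader path that defeats a strategy may depend on that strategy. The case in which the pursuers communicate faster than they sense also remains to be studied.

## V. Examples

*Example 1. Three regimes.* Let $q_i=\theta_i-e_z$, with the $\theta_i$ spaced $120^\circ$ apart. Then $I$ is the center of the pursuers' triangle, $R=1$, and $a_i=-\theta_i$.

The vectors $n_i$ in (16) make the angle $\arcsin(1/\sqrt{10})$ with $q_i$. Their caps lie in $H_i$ for $\sqrt5<c\le\sqrt{10}$, so $c_1=\sqrt5$. By (16), the proof of Theorem 2(b) gives $z_E(0)-V_c=O\big(1/(c-\sqrt5)\big)$ as $c\downarrow\sqrt5$. The order of divergence in (14) is therefore sharp.

The pursuers have a common $\delta$, given by $c^2\delta^2=(1-\delta)^2+1$, and $L_i(\theta)=(1-\delta)\,\theta\cdot\theta_i-\delta$. All three leads are negative at $\theta=-\theta_3$ when $\delta>1/3$, that is, when $c<\sqrt{13}$. Finally, $d/\rho=2\sqrt2$. Consequently:

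- $V_c=-\infty$ for $c\le\sqrt5$;
- $-\infty<V_c<V$ for $\sqrt5<c<\sqrt{13}$;
- $V_c=V$ for $c\ge1584$.

*Example 2. An evader near the edge of the hull.* Take the positions used in [2]: $P_1^0=(9.5,-3,1.4)$, $P_2^0=(2.5,1.2,1.8)$, $P_3^0=(6.8,8,2.3)$, and $E^0=(4.76,0,5.15)$. Here $I\approx(8.032,2.524,1.195)$ and $\rho\approx0.134$.

For $c=50$ we have $\delta_1\approx0.133$ and $\delta_2\approx0.084$. At $\theta=-(33,56,0)/65$ the leads are $L_1\approx-0.049$, $L_2\approx-0.028$, and $L_3<-7$. A signal fifty times faster than the players is thus too slow to secure the Value of [2] at this state, although Theorem 1(b) shows that a finite speed suffices.

## VI. Conclusions

The equal-speed, point-capture game of protecting a plane was studied with information that travels at finite speed. Three deterministic pursuers can succeed from some initial state exactly when the signal is more than $\sqrt5$ times as fast as the players. For teams in general position, a covering by spherical caps determines the critical signal speed. At every regular three-pursuer state, a sufficiently fast finite signal recovers the full Value of the game without delay, using strictly past observations and a single change of guidance.
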